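# A Phase Transition in Gaussian Factor Graphical Models with Many Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Factor Graphical Lasso of Lee and Seregina estimates the precision matrix of $p$ asset returns from $T$ observations, with $K$ latent factors and an idiosyncratic graph of maximum degree $d$. Its guarantees require $K^6=o(p)$. We determine how far they can be improved for i.i.d. Gaussian returns with $K\le p/16$ pervasive factors, bounded loadings, and idiosyncratic covariance and precision matrices of bounded $\ell_1$ operator norm. If $dK\le cp$ and $K+d^2\log p\le cT$ for a small constant $c$, a new estimator has error of order $d\sqrt{\log p/T}$ in spectral norm and $d\sqrt{K\log p/T}$ in $\ell_1$ operator norm. Both rates are minimax optimal if also $d\le p^{1/2-\eta}$ and $d\log p\le\sqrt T$. If $dK\ge p$, the minimax rates jump to $\min\{1,\sqrt{p/T}\}$ and $\min\{\sqrt K,p/\sqrt T\}$. In that regime neither the precision matrix nor the minimum-variance weights can be estimated uniformly consistently unless $p=o(T)$, even if the graph is known. The jump does not occur with observed factors.

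## 1 Introduction

Optimal portfolio weights depend on the precision matrix of returns. Inverting the sample covariance matrix gives a spectral error of order $\sqrt{p/T}$, so a portfolio with as many assets as observations needs a structured model. Sparse graphs and common factors are the two usual structures.

For a graph of maximum degree $d$ and no factors, the theory is well developed. Yuan (2010) and Cai, Liu and Luo (2011) gave estimators based on linear programming. Cai, Liu and Zhou (2016) showed that, under growth conditions on $d$, the minimax rate for precision matrices of bounded $\ell_1$ norm is $d\sqrt{\log p/T}$.

Common factors destroy sparsity, so sparsity is imposed on the idiosyncratic part. Koike (2020) and Caner, Medeiros and Vasconcelos (2023) treat observed factors. Fan, Liao and Mincheva (2013) and Fan, Liu and Wang (2018) remove latent factors by principal components, which adds a term in $p^{-1/2}$ to their bounds. Lee and Seregina (2020), henceforth LS, let the number of latent factors grow. Their Factor Graphical Lasso (FGL) satisfies

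$$\|\widehat\Theta-\Theta\|_2=O_P(\varrho_Ts_T),\qquad \|\widehat\Theta-\Theta\|_1=O_P(\varrho_Ts_T\,dK^{3/2}),\tag{1.1}$$

where $s_T$ counts edges and $\varrho_T\gg K^2\sqrt{\log p/T}+K^3/\sqrt p$. This leaves open which powers of $K$ are necessary, and how many factors any method can tolerate.

A related literature asks when a matrix can be split into sparse and low-rank parts (Chandrasekaran et al., 2011). For incoherent matrices, $dK\asymp p$ is the known boundary of identification (Hsu, Kakade and Zhang, 2011; Netrapalli et al., 2014). Agarwal, Negahban and Wainwright (2012) quantify the error that non-identification causes in the two parts. For graphical models with hidden variables, Chandrasekaran, Parrilo and Willsky (2012) obtain errors of order $\sqrt{p/T}$, and Ren and Zhou (2012) estimate the sparse part more accurately when the low-rank part has small entries. An investor does not need the split, however. The precision matrix of returns is always identified, so ambiguity in the split could be harmless.

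In this paper we show that it is not harmless. For i.i.d. Gaussian returns with pervasive factors, under Assumptions (A.1)–(A.3) below, the minimax rates for the precision matrix are as follows.

| | $dK\le c_0p$ | $dK\ge p$ |
|---|---|---|
| Spectral norm | $d\sqrt{\log p/T}$ | $\min\{1,\sqrt{p/T}\}$ |
| $\ell_1$ operator norm | $d\sqrt{K\log p/T}$ | $\min\{\sqrt K,\ p/\sqrt T\}$ |

Both columns assume $K\le p/16$. The left column also assumes $K+d^2\log p\le c_0T$ for the upper bound, and $d\le p^{1/2-\eta}$ and $d\log p\le\sqrt T$ for the lower bound.

We make three contributions. First, we construct markets with $dK\ge p$ in which the factor and graph structure together give no improvement in worst-case rate over a constant estimator or the inverse sample covariance matrix. The same markets give lower bounds for portfolio weights and out-of-sample variance. Second, below the threshold we give an estimator whose spectral error contains neither $K$ nor a term in $p^{-1/2}$. Third, we show that the factor $K^{7/2}$ multiplying $\sqrt{\log p/T}$ in the $\ell_1$ bound of (1.1) can be reduced to $K^{1/2}$ in our class, and no further.

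Section 2 defines the portfolio problem and Section 3 the estimator. Section 4 states the theorems, Section 5 explains the example, and Section 6 concludes. The proofs are in the Appendix.

### Notation

The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote vector norms and the operator norms they induce. We write $\|\cdot\|_{\max}$ for the largest absolute entry, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value. The vector $\iota$ consists of $p$ ones, $\iota_E$ is the indicator of a set $E$, and $e_i$ is a coordinate vector. Unless stated otherwise, positive constants $c,C$ depend only on the number $M$ in Section 4.1.

## 2 Optimal Portfolio Allocation

Let returns have covariance matrix $\Sigma$ and precision matrix $\Theta=\Sigma^{-1}$. The global minimum-variance (GMV) portfolio minimizes $w'\Sigma w$ subject to $\iota'w=1$. Its weights and variance are

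$$w_{\rm GMV}=\frac{\Theta\iota}{\iota'\Theta\iota},\qquad \Phi=\frac1{\iota'\Theta\iota}.\tag{2.1}$$

Since $\Sigma w_{\rm GMV}=\Phi\iota$, every $w$ with $\iota'w=1$ has out-of-sample variance

$$w'\Sigma w=\Phi+(w-w_{\rm GMV})'\Sigma(w-w_{\rm GMV}).\tag{2.2}$$

## 3 A Corrected Factor Graphical Estimator

We observe

$$r_t=Bf_t+\varepsilon_t,\qquad t=1,\dots,T,$$

where all the vectors $f_t\sim N(0,I_K)$ and $\varepsilon_t\sim N(0,\Sigma_\varepsilon)$ are independent. Thus $\Sigma=BB'+\Sigma_\varepsilon$. Put $\Theta_\varepsilon=\Sigma_\varepsilon^{-1}$. An unknown mean can be removed by an orthogonal transformation of the sample, at the cost of one observation.

Removing estimated factors also removes part of $\varepsilon_t$. We compute this distortion exactly and subtract it. Take a $p\times K$ matrix $W$ of diversified portfolios, as in Fan and Liao (2022). The population regression of $r_t$ on $W'r_t$ is described by

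$$G=(W'\Sigma W)^{-1},\qquad A=\Sigma WG,\qquad \Xi=\Sigma-AG^{-1}A',\tag{3.1}$$

where $A$ is the coefficient matrix and $\Xi$ is the residual covariance. For a triple $(\Omega,A,G)$, put $X=\Omega^{-1}W$, $N=W'X$ and $Y=X-AN$, and define

$$\begin{aligned}F(\Omega,A,G)&=-AX'-XA'+ANA'+YG(I-NG)^{-1}Y',\\ L(\Omega,A,G)&=A-XG,\qquad J(\Omega,A,G)=G-GNG.\end{aligned}\tag{3.2}$$

Define also the Sherman–Morrison–Woodbury map

$$H(\Omega,L,J)=\Omega-\Omega L(J+L'\Omega L)^{-1}L'\Omega.$$

Lemma 3 shows that at $\Omega=\Theta_\varepsilon$ we have $\Xi=\Sigma_\varepsilon+F$ and $\Theta=H(\Theta_\varepsilon,L,J)$.

For a matrix $\widetilde\Sigma$ and $\tau>0$, define $\operatorname{Clime}(\widetilde\Sigma,\tau)$ in two steps. First form the matrix whose $i$th column minimizes $\|x\|_1$ subject to $\|\widetilde\Sigma x-e_i\|_\infty\le M\tau$ (Cai, Liu and Luo, 2011). Then take a symmetric matrix nearest to it in $\|\cdot\|_1$ (Yuan, 2010). We use the tolerances

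$$\tau_j=C_\tau\Big(\tau_*+2^{-j}\frac Kp\Big),\qquad \tau_*=\sqrt{\frac{\log p}T}+\frac Kp\sqrt{\frac p{\nu T}},$$

where $\nu$ is the factor strength in (A.1) and $C_\tau$ depends only on $M$.

**Procedure 1.** Split the sample into parts of sizes $\lfloor T/2\rfloor$ and $T_2=\lceil T/2\rceil$.

1. **(Factor portfolios)** Let $\widehat U$ contain the $K$ leading eigenvectors of the sample covariance matrix of the first part. Let $W$ minimize $\|W-\widehat U\|_2$ over matrices whose rows have Euclidean norm at most $M^{3/2}\sqrt{K/p}$.
2. **(Regression)** On the second part, regress $r_t$ on $x_t=W'r_t$ by least squares to get $\widehat A$. Put $\widehat G=(T_2^{-1}\sum x_tx_t')^{-1}$. Let $\widehat\Xi$ be the sum of the residual outer products divided by $T_2-K$.
3. **(Correction)** Put $\Omega_0=\operatorname{Clime}(\widehat\Xi,\tau_0)$. For $j=1,\dots,j_*=\lceil\log_2T\rceil$, put
$$\Omega_j=\operatorname{Clime}\big(\widehat\Xi-F(\Omega_{j-1},\widehat A,\widehat G),\ \tau_j\big).$$
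4. **(Recombination)** Put $\widehat\Theta_\varepsilon=\Omega_{j_*}$. Evaluate $L$ and $J$ at $(\widehat\Theta_\varepsilon,\widehat A,\widehat G)$ to get $\widehat L$ and $\widehat J$. Return $\widehat\Theta=H(\widehat\Theta_\varepsilon,\widehat L,\widehat J)$.

If a step is undefined, return the identity matrix. Apart from linear algebra, the procedure solves only convex programs. It uses $K$, $\nu$ and $M$, but not $d$. The idea of alternating sparse and low-rank updates with shrinking tolerances comes from robust principal component analysis (Netrapalli et al., 2014).

## 4 Minimax Properties

### 4.1 Assumptions

Fix $M\ge8$. Throughout, $d\ge1$, $1\le K\le p/16$ and $p/K\le\nu\le p$. Let $\mathcal F$ be the class of models in Section 3 that satisfy the following conditions.

**(A.1) (Factors)** The eigenvalues of $B'B$ lie in $[\nu/M,M\nu]$, and $\|B\|_{\max}\le M\sqrt{\nu/p}$.

**(A.2) (Idiosyncratic component)** $\|\Sigma_\varepsilon\|_1\le M$ and $\|\Theta_\varepsilon\|_1\le M$.

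**(A.3) (Sparsity)** Every row of $\Theta_\varepsilon$ has at most $d$ nonzero off-diagonal entries.

For portfolios we use the subclass $\mathcal F_+$ that also satisfies:

**(A.4) (Diversification)** $\iota'\Theta\iota\ge p/M$.

LS assume both pervasive factors and bounded return variances. These cannot hold together when $K\to\infty$, because pervasiveness forces $\operatorname{tr}\Sigma\gtrsim Kp$. The parameter $\nu$ covers either choice: $\nu=p$ gives pervasive factors with bounded loadings, and $\nu=p/K$ gives bounded variances.

Relative to LS, we add normality, independence over time and the bound on $\|\Theta_\varepsilon\|_1$. These additions restrict our upper bounds, while our lower bounds carry over to any larger class. A bound of the form (A.4) is also used in the proof of their Theorem 4. We list it as an assumption because it can fail when $\iota$ lies in the span of $B$.

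We say that an error of size $\delta$ is *unavoidable* on a class if, for every estimator, some model in the class makes the error at least $\delta$ with probability at least $1/7$. Put

$$\psi=d\sqrt{\frac{\log p}T}+\sqrt{\frac p{\nu T}}.$$

For pervasive factors, $\psi\asymp d\sqrt{\log p/T}$.

### 4.2 Estimation of the Precision Matrix Below the Threshold

**Theorem 1.** *There are constants $c_0,C_\tau,C$ such that the following statements hold whenever $K+d^2\log p\le c_0T$.*

*(a) If $dK\le c_0p$, then for every model in $\mathcal F$, with probability at least $1-C/p$, Procedure 1 satisfies*

$$\|\widehat\Theta_\varepsilon-\Theta_\varepsilon\|_1\le C\psi,\qquad \|\widehat\Theta-\Theta\|_2\le C\psi,\qquad \|\widehat\Theta-\Theta\|_1\le C\sqrt K\,\psi.$$

*(b) If the factors $f_t$ are observed, some estimator satisfies the same bounds without the condition $dK\le c_0p$.*

With $T=p$, pervasive factors and bounded degree, part (a) allows $K$ to be a small multiple of $p$ for spectral consistency. The bound (1.1) requires $K=o(p^{1/6})$.

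**Theorem 2.** *Fix $\eta\in(0,1/2)$. Suppose that $K\le T$, $d\le p^{1/2-\eta}$, $d\log p\le\sqrt T$ and $p\ge p_0(\eta)$. Then, for estimating $\Theta$ on $\mathcal F$, errors $c_\eta\psi$ in $\|\cdot\|_2$ and $c_\eta\sqrt K\,\psi$ in $\|\cdot\|_1$ are unavoidable, where $c_\eta>0$ depends only on $\eta$.*

The two terms of $\psi$ are familiar from sparse precision estimation (Cai, Liu and Zhou, 2016) and principal subspace estimation (Cai, Ma and Wu, 2013). The new feature of Theorem 2 is the factor $\sqrt K$. Without factors, the two operator norms have the same minimax rate.

### 4.3 Estimation of the Precision Matrix Above the Threshold

The next theorem is our main result. It holds for every sample size.

**Theorem 3.** *Suppose that $dK\ge p$. For estimating $\Theta$ on $\mathcal F$ from the returns, the errors*

$$c\min\{1,\sqrt{p/T}\}\ \text{ in }\|\cdot\|_2,\qquad c\min\{\sqrt K,\ p/\sqrt T\}\ \text{ in }\|\cdot\|_1$$

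*are unavoidable. This remains true when the graph of $\Theta_\varepsilon$ is a known union of disjoint cliques. Each rate is attained, up to a constant and with probability at least $1-C/p$, by either the zero matrix or the inverse sample covariance matrix.*

To see the size of the jump, take $T=\nu=p$ and $d=\lceil p^{1/10}\rceil$.

- With $K=\lfloor c_0p/d\rfloor$ latent factors, the minimax spectral rate is $p^{-2/5}\sqrt{\log p}$.
- With $K=\lceil p/d\rceil$ latent factors, no estimator is uniformly consistent.
- With $K=\lceil p/d\rceil$ observed factors, the rate $p^{-2/5}\sqrt{\log p}$ is attainable again.

In the examples behind Theorem 3, $\Sigma_\varepsilon$ is block diagonal. The lower bounds therefore also apply when sparsity is imposed on $\Sigma_\varepsilon$, as in Fan, Liao and Mincheva (2013).

### 4.4 Implications for Portfolio Weights and Risk

**Theorem 4.** *(a) Under the conditions of Theorem 1(a), substitute $\widehat\Theta$ in (2.1). For every model in $\mathcal F_+$, with probability at least $1-C/p$,*

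$$\|\widehat w-w_{\rm GMV}\|_1+|\widehat\Phi/\Phi-1|\le C\psi.$$

*(b) If $dK\ge p$, an error $c\min\{1,\sqrt{p/T}\}$ in $\|\widehat w-w_{\rm GMV}\|_1$ is unavoidable on $\mathcal F_+$, and this rate is attainable. For rules with $\iota'\widehat w=1$, a relative excess variance $\widehat w'\Sigma\widehat w/\Phi-1$ of size $c\min\{1,p/T\}$ is unavoidable. Both lower bounds hold with a known graph.*

## 5 The Example

We describe the mechanism here and verify the construction in Appendix A.5.

Take $m\asymp K$ sectors of $g\asymp p/K$ assets each, and put $n=mg$. Attach $g$ further assets, called followers, to each sector. The idiosyncratic return of a follower has covariance $\pm\theta/g$ with every asset of its sector. Each follower has a single sign, which is unknown. The graph consists of cliques of size $2g$.

A follower has covariance $\pm\theta/\sqrt g$ with the standardized idiosyncratic average of its sector. If that average were visible, about $g/\theta^2$ observations would reveal the sign.

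Now let the loadings span all differences between sector averages. The latent factors then mask these differences, and only the average over all sectors remains visible. Its covariance with a follower is $\pm\theta/\sqrt n$, so learning a sign takes about $n/\theta^2\asymp p/\theta^2$ observations.

The signs still matter. Together, these $n$ small covariances form a vector of length $\theta$, which moves both $\Theta$ and the GMV weights by order $\theta$. The construction needs a follower to be linked to an entire sector, and this is where $d\gtrsim p/K$ enters.

## 6 Conclusion

In the Gaussian class $\mathcal F$, and under the sample size condition of Theorem 1, latent factors allow the same error bounds as observed factors while $dK\le c_0p$. Once $dK\ge p$, uniformly consistent estimation of the precision matrix or the GMV weights requires $p=o(T)$.

We locate the transition only up to a constant factor. We do not claim that FGL itself attains the rates of Theorem 1, and we give no lower bound for estimating the scalar $\Phi$. Extending Theorem 1 to dependent or non-Gaussian returns, or to unbounded $\|\Theta_\varepsilon\|_1$, is left open.

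## Appendix A: Proofs of the Theorems

Besides elementary Gaussian tail bounds, we use two published results.

**(KL)** (Koltchinskii and Lounici, 2017.) Let $\widehat\Sigma$ be the sample second-moment matrix of $T$ independent $N(0,\Sigma)$ vectors, and let $r=\operatorname{tr}\Sigma/\|\Sigma\|_2$. For $t\ge1$, with probability at least $1-e^{-t}$,

$$\|\widehat\Sigma-\Sigma\|_2\le C\|\Sigma\|_2\Big(\sqrt{\tfrac{r+t}T}+\tfrac{r+t}T\Big).$$

**(DK)** (Davis and Kahan, 1970.) Let $P\succeq0$ have rank $K$ and smallest positive eigenvalue $\lambda$. Let $E$ be symmetric with $\|E\|_2\le\lambda/4$. If $U$ and $\widehat U$ are orthonormal bases of the leading $K$-dimensional eigenspaces of $P$ and $P+E$, then $\|\widehat U-UO\|_2\le C\|E\|_2/\lambda$ for some orthogonal $O$.

### A.1 Lemmas for Theorem 1

For a $p\times K$ matrix $X$, define

$$\|X\|_\flat=\max\Big\{\|X\|_2,\ \sqrt{p/K}\,\max_i\|X'e_i\|_2\Big\}.$$

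For a symmetric $p\times p$ matrix $\Omega$ and a $K\times K$ matrix $N$, the triangle inequality on rows and $\|\Omega\|_2\le\|\Omega\|_1$ give

$$\|\Omega XN\|_\flat\le\|\Omega\|_1\|X\|_\flat\|N\|_2.\tag{1}$$

The Cauchy–Schwarz inequality gives

$$\max\Big\{\frac pK\|XY'\|_{\max},\ \|XY'\|_2,\ \frac{\|XY'\|_1}{\sqrt K}\Big\}\le\|X\|_\flat\|Y\|_\flat.\tag{2}$$

For the last term, we use $\|XY'e_i\|_1\le\sqrt p\,\|X\|_2\|Y'e_i\|_2$. Assumption (A.1) gives $\|B\|_\flat\le M\sqrt\nu$, and (A.2) gives $\Theta_\varepsilon\succeq I/M$.

**Lemma 1.** *If $\|\widetilde\Sigma-\Sigma_\varepsilon\|_{\max}\le\tau$, then $\|\operatorname{Clime}(\widetilde\Sigma,\tau)-\Theta_\varepsilon\|_1\le16M^2d\tau$.*

*Proof.* This is the argument of Cai, Liu and Luo (2011). The column $\Theta_\varepsilon e_i$ is feasible, so the minimizer $x$ has $\|x\|_1\le\|\Theta_\varepsilon e_i\|_1\le M$. Hence $\|\Sigma_\varepsilon x-e_i\|_\infty\le2M\tau$, and $h=x-\Theta_\varepsilon e_i$ has $\|h\|_\infty\le2M^2\tau$.

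By minimality, the $\ell_1$ mass of $h$ outside the support of $\Theta_\varepsilon e_i$ is at most its mass on that support. Thus $\|h\|_1\le4M^2(d+1)\tau\le8M^2d\tau$. Symmetrization at most doubles the error. ∎

**Lemma 2.** *Suppose $\|L\|_\flat\le C$, $\sigma_{\min}(L)\ge c$ and $J\succeq0$. Then $H=H(\Theta_\varepsilon,L,J)$ satisfies $\|H\|_1\le C\sqrt K$. If $\widetilde\Omega$ is symmetric and*

$$\delta=\|\widetilde\Omega-\Theta_\varepsilon\|_1+\|\widetilde L-L\|_\flat+\|\widetilde J-J\|_2$$

*is below a small constant, then $\widetilde H=H(\widetilde\Omega,\widetilde L,\widetilde J)$ satisfies $\|\widetilde H-H\|_2\le C\delta$ and $\|\widetilde H-H\|_1\le C\sqrt K\,\delta$.*

*Proof.* By (1), $\Theta_\varepsilon L$ is bounded in $\|\cdot\|_\flat$ and changes by at most $C\delta$ in that norm. The matrix $J+L'\Theta_\varepsilon L\succeq cI$ changes by at most $C\delta$ in $\|\cdot\|_2$. Its inverse is therefore bounded and also changes by at most $C\delta$. Replace the three factors of the low-rank term one at a time, and apply (1) and (2). ∎

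In the next two lemmas the conditions of Theorem 1(a) hold, with $c_0$ small. They imply $\nu\ge1/c_0$ and $\psi\le2\sqrt{c_0}$. Let $U=B(B'B)^{-1/2}$. Call $W$ *good* if it obeys the row constraint of Step 1 and $\|W-UO\|_2\le1/2$ for some orthogonal $O$.

**Lemma 3.** *Let $W$ be good, let $A,G,\Xi$ be given by (3.1), and evaluate (3.2) at $(\Theta_\varepsilon,A,G)$.*

*(a) $\Xi=\Sigma_\varepsilon+F$ and $\Theta=H(\Theta_\varepsilon,L,J)$.*

*(b) $\|G\|_2\le4M/\nu$, $\|\Xi\|_2\le C$ and $\|F\|_{\max}\le CK/p$. The pair $(L,J)$ satisfies the hypotheses of Lemma 2.*

*(c) Let $\widetilde\Omega$ be symmetric, and suppose $\delta=\|\widetilde\Omega-\Theta_\varepsilon\|_1+\|\widetilde A-A\|_\flat+\|\widetilde G-G\|_2$ is below a small constant. The values of (3.2) at $(\widetilde\Omega,\widetilde A,\widetilde G)$ satisfy*

$$\frac pK\|\widetilde F-F\|_{\max}+\|\widetilde L-L\|_\flat+\|\widetilde J-J\|_2\le C\delta.$$

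*Proof.* (a) The singular values of $W$ and of $W'U$ lie in $[1/2,3/2]$. Hence $Z=W'B$ is invertible, with $\sigma_{\min}(Z)\ge\frac12\sqrt{\nu/M}$. Also $ZZ'=G^{-1}-N$.

Let $R=I-AW'$. Then $\Xi=R\Sigma R'$ and $0=R\Sigma W=RBZ'+Y$. It follows that

$$RBB'R'=Y(ZZ')^{-1}Y'=YG(I-NG)^{-1}Y'.$$

Adding $R\Sigma_\varepsilon R'=\Sigma_\varepsilon-AX'-XA'+ANA'$ gives the first identity. Next, $L=BZ'G$ and $J=GZZ'G\succ0$, so $LJ^{-1}L'=BB'$. The Woodbury formula gives the second identity.

(b) The bound on $G$ follows from $G^{-1}\succeq ZZ'$. By (1), the matrices $W$, $X$, $L=BZ'G$, $A=L+XG$ and $Y$ are bounded in $\|\cdot\|_\flat$. Moreover $\|N\|_2\le9M/4$, so $\|NG\|_2\le1/2$ for small $c_0$. Inequality (2) now bounds $\|F\|_{\max}$ and $\|F\|_2$, and hence $\|\Xi\|_2$. Finally, $W'L=I-NG$ gives $\sigma_{\min}(L)\ge1/3$.

(c) A Neumann series gives $\|\widetilde\Omega^{-1}-\Sigma_\varepsilon\|_1\le2M^2\delta$. By (1), the matrices $X$, $Y$ and $L$ change by at most $C\delta$ in $\|\cdot\|_\flat$. The matrices $N$, $J$ and $G(I-NG)^{-1}$ change by at most $C\delta$ in $\|\cdot\|_2$. Apply (2) to each of the four terms of $F$, replacing one factor at a time. ∎

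**Lemma 4.** *With probability at least $1-C/p$, the matrix $W$ is good and*

$$\|\widehat A-A\|_\flat+\|\widehat G-G\|_2\le C\psi,\qquad \|\widehat\Xi-\Xi\|_{\max}\le C\sqrt{\log p/T}.$$

*Proof.* Since $p\le K\nu$, we have $\operatorname{tr}\Sigma/\|\Sigma\|_2\le2M^2K$. By (KL) with $t=\log p$, the first sample covariance matrix is within $C\nu\sqrt{c_0}+M$ of $BB'$. Then (DK) gives $\|\widehat U-UO\|_2\le1/4$ for small $c_0$. The matrix $UO$ is feasible in Step 1, so $W$ is good.

Condition on $W$. In the second part of the sample, $r_t=Ax_t+\xi_t$, where $\xi_t\sim N(0,\Xi)$ is independent of $x_t\sim N(0,G^{-1})$. Applying (KL) to $G^{1/2}x_t$ gives

$$\|\widehat G\|_2\le\frac C\nu,\qquad \|\widehat G-G\|_2\le\frac C\nu\sqrt{\frac{K+\log p}T}\le C\psi.$$

Given the $x_t$, the matrix $\widehat A-A$ has the law of $T_2^{-1/2}\,\Xi^{1/2}\mathcal Z\widehat G^{1/2}$, where $\mathcal Z$ is a $p\times K$ standard Gaussian matrix. With probability at least $1-C/p$, we have $\|\mathcal Z\|_2\le C\sqrt p$, and every row of $\Xi^{1/2}\mathcal Z$ has norm at most $C\sqrt{K+\log p}$. Therefore

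$$\|\widehat A-A\|_\flat\le C\sqrt{\frac{p(K+\log p)}{K\nu T}}\le C\psi,$$

where we again used $p\le K\nu$.

Finally, $\widehat\Xi$ has the law of the sample second-moment matrix of $T_2-K\ge T/4$ independent $N(0,\Xi)$ vectors. Bernstein's inequality and a union bound over its entries give the last claim. ∎

### A.2 Proof of Theorem 1

(a) Work on the event of Lemma 4. Let $C_1$ be a constant valid in Lemmas 3 and 4, and set $C_\tau=2(C_1+C_1^2)$. Since $dK\le p$, we have $(K/p)\psi\le\tau_*$ and $d\tau_*\le\psi$.

We claim that the input to Clime at stage $j$ is within $\tau_j$ of $\Sigma_\varepsilon$ in $\|\cdot\|_{\max}$. At stage $0$, the distance is at most $C_1\sqrt{\log p/T}+C_1K/p\le\tau_0$.

Suppose the claim holds at stage $j$. By Lemmas 1 and 4, the triple $(\Omega_j,\widehat A,\widehat G)$ has $\delta\le16M^2d\tau_j+C_1\psi\le C(\psi+c_0)$. Lemma 3(c) applies once $c_0$ is small. The next input therefore has error at most

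$$C_1\sqrt{\frac{\log p}T}+C_1\frac Kp\big(16M^2d\tau_j+C_1\psi\big)\le(C_1+C_1^2)\tau_*+\frac{\tau_j}2=\tau_{j+1},$$

provided $16M^2C_1c_0\le1/2$. This proves the claim.

At the last stage, $d\tau_{j_*}\le C_\tau(\psi+1/T)\le C\psi$, so Lemma 1 gives the bound for $\widehat\Theta_\varepsilon$. Lemma 3(c) and Lemma 2 then give both bounds for $\widehat\Theta$.

(b) Regress $r_t$ on $f_t$ to get $\widehat B$, and form the residual covariance matrix $\widehat\Sigma_\varepsilon$ with divisor $T-K$. The regression argument in Lemma 4 gives, with probability at least $1-C/p$,

$$\nu^{-1/2}\|\widehat B-B\|_\flat\le C\psi,\qquad \|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon\|_{\max}\le C\sqrt{\log p/T}.$$

Apply Lemma 1 once. Then apply Lemma 2 with $L=B/\sqrt\nu$, $\widetilde L=\widehat B/\sqrt\nu$ and $J=\widetilde J=I/\nu$. No step uses a bound on $dK/p$. ∎

### A.3 Lemmas for Theorems 2 and 3

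We begin with a form of Assouad's lemma.

**Lemma 5.** *Consider a prior on finitely many models that includes $n_0$ fair bits. Suppose that for each bit there is side information, independent of that bit, given which the two conditional laws of the data are within total variation $1/2$. Suppose also that $n_0$ distinct coordinates of a target $y$ each take two known values, at least $2h$ apart, according to the corresponding bit. Then an error $n_0h/8$ in $\|\widehat y-y\|_1$ is unavoidable.*

*Proof.* Decode each bit by taking the value nearer to the coordinate of $\widehat y$. Each decision is wrong with probability at least $1/4$, and each wrong decision costs at least $h$. The number of wrong decisions is at most $n_0$ and has mean at least $n_0/4$. It is therefore at least $n_0/8$ with probability at least $1/7$ under the prior, and hence under some model. ∎

All our examples use the following layout. Let $m$ be the largest power of $4$ not exceeding $K$, and put $g=2\lfloor p/(16m)\rfloor$ and $n=mg$. Then

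$$p/16\le n\le p/8,\qquad 2\le g<p/(2K).$$

Divide the assets into sets $I_1,I_2,I_3$ of size $n$ and a remainder $I_4$. Divide each of $I_1$ and $I_2$ into $m$ groups of size $g$. Let $a\in\mathbb R^m$ have all entries equal to $m^{-1/2}$.

- **Sectors.** The columns of $S=(s_1,\dots,s_m)$ are the unit-length indicators of the groups of $I_1$. Put $s=Sa=\iota_{I_1}/\sqrt n$.
- **Followers.** Divide each group of $I_2$ into pairs. For $\sigma\in\{\pm1\}^{n/2}$, let $v=v_\sigma$ equal $(\sigma_i,-\sigma_i)/\sqrt n$ on the $i$th pair and vanish outside $I_2$. The $k$th column of $V=V_\sigma$ is $\sqrt m$ times the restriction of $v$ to the $k$th group. Thus $V'V=I$ and $Va=v$.
- **Rotation.** Let $Q$ be the $m\times m$ Kronecker power of the $4\times4$ matrix with $-1/2$ on the diagonal and $1/2$ elsewhere. It is symmetric and orthogonal, has entries $\pm m^{-1/2}$, and satisfies $Qa=a$.
- **Remaining factors.** Let $U_0$ consist of $K-m$ nonconstant vectors of the orthonormal discrete cosine basis on $I_4$. Then $U_0'\iota=0$ and $\|U_0\|_{\max}\le2/\sqrt p$.

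In every example, $B=(B_1,\sqrt\nu\,U_0)$, where $B_1$ has $m$ columns. Both $B_1$ and $\Sigma_\varepsilon-I$ have zero rows on $I_4$. Hence the assets in $I_4$ are independent of the rest, and $\Sigma\iota_{I_4}=\iota_{I_4}$. This gives $\iota'\Theta\iota\ge|I_4|\ge p/2$, so (A.4) holds.

**Lemma 6.** *Let $u$ be a unit vector that vanishes on $I_2$. Let $\Sigma_0\succ0$ satisfy $\Sigma_0u=b_0u$ and $\Sigma_0e_i=e_i$ for $i\in I_2$. Consider the covariance matrices*

$$\Sigma_\sigma=\Sigma_0+b(uv_\sigma'+v_\sigma u')+b_1v_\sigma v_\sigma'.$$

*Assume $D_0=b_0(1+b_1)-b^2>0$, and put $\beta=-b/D_0$ and $\beta_1=(b^2-b_0b_1)/D_0$. Suppose that*

$$|b\beta|+|b_1\beta_1|\le\frac p{256\,T}.\tag{3}$$

*Then, for any fixed $x$ that is constant on $I_2$, an $\ell_1$ error of $|\beta\,u'x|\sqrt p/64$ is unavoidable in estimating $\Sigma_\sigma^{-1}x$. Moreover, $\iota'\Sigma_\sigma^{-1}\iota$ does not depend on $\sigma$.*

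*Proof.* The plane spanned by $u$ and $v_\sigma$ is invariant under $\Sigma_0$ and $\Sigma_\sigma$, and the two matrices agree on its orthogonal complement. Inverting a $2\times2$ matrix gives

$$\Theta_\sigma=\Sigma_\sigma^{-1}=\Theta_*+\beta(uv_\sigma'+v_\sigma u')+\beta_1v_\sigma v_\sigma',$$

where $\Theta_*$ does not depend on $\sigma$. Since $v_\sigma'x=0$, we have $\Theta_\sigma x=\Theta_*x+\beta(u'x)v_\sigma$. Since $v_\sigma'\iota=0$, the last assertion follows.

Let $\sigma$ and $\tilde\sigma$ differ in one bit, and put $h=v_\sigma-v_{\tilde\sigma}$, so that $\|h\|_2^2=8/n$. The matrices $uh'+hu'$ and $v_\sigma v_\sigma'-v_{\tilde\sigma}v_{\tilde\sigma}'$ are orthogonal in the trace inner product. Each has squared Frobenius norm at most $2\|h\|_2^2$. The symmetrized Kullback–Leibler divergence between the two samples is therefore

$$\frac T2\operatorname{tr}\big[(\Sigma_\sigma-\Sigma_{\tilde\sigma})(\Theta_{\tilde\sigma}-\Theta_\sigma)\big]\le\frac{8T}n\big(|b\beta|+|b_1\beta_1|\big)\le\frac12.$$

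By Pinsker's inequality, the total variation distance is at most $1/2$. Apply Lemma 5 with $n_0=n/2$, half-separation $|\beta\,u'x|/\sqrt n$, and the other bits as side information. ∎

### A.4 Proof of Theorem 2

For any $p\times p$ matrix $E$,

$$\|Es_1\|_1\le\sqrt p\,\|E\|_2,\qquad \|Es_1\|_1\le\sqrt g\,\|E\|_1\le\sqrt{p/K}\,\|E\|_1.$$

It thus suffices to show that an $\ell_1$ error $c_\eta\sqrt p\,\psi$ is unavoidable in estimating $\Theta s_1$. We give one family for each term of $\psi$, and use the family belonging to the larger term.

**Unknown loadings.** Let $\phi=\frac1{32}\sqrt{p/(\nu T)}$, which is at most $1$ because $p/\nu\le K\le T$. Take $\Sigma_\varepsilon=I$ and

$$B_1=\sqrt\nu\,(s_1+\phi v,\ s_2,\dots,s_m)\,Q.$$

The eigenvalues of $B'B$ lie in $[\nu,2\nu]$ and $\|B\|_{\max}\le4\sqrt{\nu/p}$, so these models belong to $\mathcal F$.

They have the form in Lemma 6, with $u=s_1$, $b_0=1+\nu$, $b=\nu\phi$ and $b_1=\nu\phi^2$. Here $D_0=1+\nu+\nu\phi^2$, so $\phi/3\le|\beta|\le\phi$ and $|\beta_1|\le\phi^2$. The left side of (3) is at most $2\nu\phi^2$, so (3) holds. Taking $x=s_1$ gives the lower bound $c\sqrt p\sqrt{p/(\nu T)}$.

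**Unknown edges.** We adapt the mixture argument of Cai and Zhou (2012) and Cai, Liu and Zhou (2016). Put $\gamma=\sqrt{\eta/8}<1/4$ and $\epsilon=\gamma\sqrt{\log p/T}$. Then $d\epsilon\le\gamma$.

Choose $d$ disjoint cells of size $q=\lfloor n/d\rfloor$ in $I_3$. Choose also $n_0=\lfloor qd/2\rfloor\ge n/8$ assets in $I_2$. A *pattern* assigns to each chosen asset $i$ a set $E_i$ containing one element of each cell, in such a way that no element is used more than $d$ times. Draw a pattern uniformly, and independently draw fair bits $\omega_i\in\{0,1\}$. With $z=\iota_{I_3}/\sqrt n$, set

$$\Delta=\epsilon\sum_i\omega_i(e_i\iota_{E_i}'+\iota_{E_i}e_i'),\qquad \Theta_\varepsilon=I-\Delta,\qquad B_1=\sqrt\nu\Big(\frac{s_1+z}{\sqrt2},s_2,\dots,s_m\Big)Q.$$

The degree is at most $d$, and $\|\Delta\|_1\le1/4$. Also $B'B=\nu I$ and $\|B\|_{\max}\le4\sqrt{\nu/p}$. These models therefore belong to $\mathcal F$.

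Since $B$ vanishes on $I_2$, we have $B'\Delta B=0$. Also $\Delta s_1=0$. The Woodbury formula gives

$$\Theta s_1=s_1-\frac\nu{2(1+\nu)}(s_1+z-\Delta z),\qquad (\Delta z)_i=\frac{\epsilon d\,\omega_i}{\sqrt n}.$$

Lemma 5 will give the required bound $c\,\epsilon d\sqrt p$ once we verify its total variation condition.

Fix $i$, and reveal the bits and sets of all other assets. At most $n_0/d\le q/2$ elements of a cell have already been used $d$ times. So $E_i$ consists of independent uniform choices, one from each cell, among at least $q/2$ elements. Because $B$ is fixed, it suffices to compare the laws of $\varepsilon_1,\dots,\varepsilon_T$.

Let $\Omega$ be the idiosyncratic precision matrix when $\omega_i=0$. It does not depend on $E_i$, and $\Omega e_i=e_i$. By a Neumann series, $\Omega^{-1}$ has nonnegative entries and row sums at most $2$. For independent copies $E,\widetilde E$ of $E_i$, put

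$$\alpha=\epsilon^2\iota_E'\Omega^{-1}\iota_E,\qquad \tilde\alpha=\epsilon^2\iota_{\widetilde E}'\Omega^{-1}\iota_{\widetilde E},\qquad \rho=\epsilon^2\iota_E'\Omega^{-1}\iota_{\widetilde E}.$$

These numbers lie in $[0,2d\epsilon^2]\subset[0,1/8]$. For $y$ supported on $I_3$, a Schur complement gives $\det(\Omega-e_iy'-ye_i')=(1-y'\Omega^{-1}y)\det\Omega$. Integrating the Gaussian densities, the $\chi^2$ divergence of the mixture under $\omega_i=1$ from the law under $\omega_i=0$ satisfies

$$1+\chi^2=\mathbb E\left[\frac{(1-\alpha)(1-\tilde\alpha)}{1-\alpha-\tilde\alpha-2\rho}\right]^{T/2}\le\mathbb E\exp(T\alpha\tilde\alpha+2T\rho).$$

Here $T\alpha\tilde\alpha\le4\gamma^4d^2(\log p)^2/T\le1/64$.

To bound the other term, fix $E$, and put $y=\Omega^{-1}\iota_E$ and $t=2\gamma^2\log p$. Then $2T\rho=t\sum_{j\in\widetilde E}y_j$, where $0\le y_j\le2$ and $\sum_jy_j\le2d$. Convexity gives $e^{ty_j}\le1+y_je^{2t}/2$. Using independence across cells and $q\ge p/(32d)$, we obtain

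$$\mathbb E\,e^{2T\rho}\le\exp(2de^{2t}/q)\le\exp\big(64\,d^2p^{4\gamma^2-1}\big)\le\exp\big(64\,p^{-3\eta/2}\big).$$

Thus $\chi^2\le1$ for $p\ge p_0(\eta)$, and the total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac12$. ∎

### A.5 Proof of Theorem 3

**Construction.** Let $z$ be a unit vector supported on $I_3$. Let $\kappa\in(0,1]$ satisfy $\kappa\|z\|_\infty\le g^{-1/2}$, and let $0<\theta\le1/4$. The case $\kappa=1$ is the market of Section 5. Put $\bar\kappa=\sqrt{1-\kappa^2}$ and

$$u=\kappa s+\bar\kappa z,\qquad u_\perp=\bar\kappa s-\kappa z,$$

$$\widetilde S=S(I-aa')+u_\perp a',\qquad D=I-(1-\bar\kappa)aa'.$$

The columns of $\widetilde S$ are orthonormal, and they are orthogonal to $u$ and to the columns of $V$. Since $s=\bar\kappa u_\perp+\kappa u$,

$$S=\widetilde SD+\kappa ua',\qquad D^2=I-\kappa^2aa'.\tag{4}$$

For each $\sigma$, define

$$B_1=\Big(\sqrt\nu\,\widetilde S-\frac\theta{\sqrt\nu}VD\Big)Q,\qquad \Sigma_\varepsilon=I+\theta(SV'+VS')-\frac{\theta^2}\nu VV'.$$

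**Membership in $\mathcal F$.** We have $\|\Sigma_\varepsilon-I\|_1\le\theta+\theta^2\le1/2$. Hence $\Sigma_\varepsilon\succ0$, and both $\|\Sigma_\varepsilon\|_1$ and $\|\Theta_\varepsilon\|_1$ are at most $2$. This is (A.2).

The matrix $\Sigma_\varepsilon$ is block diagonal. Each nontrivial block joins the $k$th groups of $I_1$ and $I_2$, and has size $2g<p/K\le d$. Its inverse has the same blocks, which gives (A.3). Inverting on the plane of $s_k$ and the $k$th column of $V$ shows that all entries of these inverse blocks are nonzero. So the graph is the same union of cliques for every $\sigma$.

The matrix $B_1'B_1=Q(\nu I+\theta^2D^2/\nu)Q$ has eigenvalues in $[\nu,2\nu]$. Since $Qa=a$,

$$\widetilde SQ=SQ+(u_\perp-s)a',\qquad VDQ=VQ-(1-\bar\kappa)va'.$$

We have $\|u_\perp-s\|_\infty\le g^{-1/2}$, so both matrices have entries at most $2/\sqrt n$ in absolute value. Their nonzero rows are disjoint. Therefore $\|B\|_{\max}\le8\sqrt{\nu/p}$, and (A.1) holds.

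**Covariance of returns.** Let $\Sigma_0=I+\nu(\widetilde S\widetilde S'+U_0U_0')$, which does not depend on $\sigma$. Expanding $BB'+\Sigma_\varepsilon$ gives

$$\Sigma=\Sigma_0+\theta\big[(S-\widetilde SD)V'+V(S-\widetilde SD)'\big]-\frac{\theta^2}\nu V(I-D^2)V'.$$

By (4) and $Va=v$, this reduces to

$$\Sigma=\Sigma_0+b(uv'+vu')-\frac{b^2}\nu vv',\qquad b=\theta\kappa.$$

This is the form in Lemma 6, with $b_0=1$ and $b_1=-b^2/\nu$. Here $D_0=1-b^2-b^2/\nu\in[1/2,1]$, so $b\le|\beta|\le2b$ and $|\beta_1|\le4b^2$. The left side of (3) is at most $3b^2$. Thus (3) holds whenever $b\le\frac1{32}\sqrt{p/T}$.

**Spectral norm.** Take $\kappa=1$, $z=\iota_{I_3}/\sqrt n$ and $\theta=\frac1{32}\min\{1,\sqrt{p/T}\}$. Then $u=s$, so $u'\iota=\sqrt n\ge\sqrt p/4$. By Lemma 6 with $x=\iota$,

$$\text{an }\ell_1\text{ error of }\ \theta p/256\ \text{ is unavoidable in estimating }\Theta\iota.\tag{5}$$

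Since $\|(\widehat\Theta-\Theta)\iota\|_1\le p\|\widehat\Theta-\Theta\|_2$, the spectral lower bound follows.

**$\ell_1$ operator norm.** Take $\kappa=g^{-1/2}$ and $z=e_j$ for some $j\in I_3$. Choose $\theta\le1/32$ so that $b=\frac1{32}\min\{\kappa,\sqrt{p/T}\}$. Then $u'e_j=\bar\kappa\ge2^{-1/2}$. By Lemma 6 with $x=e_j$, the $j$th column of $\Theta$ has an unavoidable $\ell_1$ error of at least

$$c\,b\sqrt p\ge c'\min\{\sqrt{p/g},\ p/\sqrt T\}\ge c'\min\{\sqrt K,\ p/\sqrt T\}.$$

**Upper bounds.** We have $\|\Theta\|_2\le\|\Theta_\varepsilon\|_2\le M$. Lemma 2 with $L=B/\sqrt\nu$ and $J=I/\nu$ gives $\|\Theta\|_1\le C\sqrt K$. These bound the errors of the zero matrix, and they match the claimed rates when $T\le Cp$.

Now let $T\ge Cp$ with $C$ large. Applying (KL) to $\Sigma^{-1/2}r_t$ with $t=p$ gives $\|\widehat\Sigma^{-1}-\Theta\|_2\le C\sqrt{p/T}$ with probability at least $1-e^{-p}$. The $\ell_1$ operator norm of the error is at most $\sqrt p$ times larger. For each norm, use the estimator with the smaller bound. ∎

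### A.6 Proof of Theorem 4

(a) Let $\delta=\|\widehat\Theta-\Theta\|_2$. Then

$$\|(\widehat\Theta-\Theta)\iota\|_1\le\delta p,\qquad |\iota'(\widehat\Theta-\Theta)\iota|\le\delta p,\qquad \|\Theta\iota\|_1\le Mp.$$

If $\delta\le1/(2M)$, Assumption (A.4) gives $\iota'\widehat\Theta\iota\ge p/(2M)$. By (2.1), both errors are then at most $C\delta$. Theorem 1(a) completes the proof, since $C\psi\le1/(2M)$ when $c_0$ is small.

(b) In the family giving (5), Lemma 6 shows that $\iota'\Theta\iota$ is a known number. It lies in $[p/2,2p]$, because $\Theta\preceq\Theta_\varepsilon\preceq2I$. Applying (5) to the estimator $(\iota'\Theta\iota)\widehat w$ shows that a weight error of $\theta/512$ is unavoidable.

If $\iota'\widehat w=1$, then (2.2), $\Sigma\succeq I/M$ and $\Phi\le M/p$ give

$$\frac{\widehat w'\Sigma\widehat w}{\Phi}-1\ge\frac p{M^2}\|\widehat w-w_{\rm GMV}\|_2^2\ge\frac{\|\widehat w-w_{\rm GMV}\|_1^2}{M^2}.$$

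This proves the lower bound on the excess variance.

It remains to attain the rate for the weights. Equal weights have error at most $1+M^2$, which suffices when $T\le Cp$. When $T\ge Cp$ with $C$ large, apply the argument of part (a) to the inverse sample covariance matrix. Its weight error is at most $C\sqrt{p/T}$ with probability at least $1-e^{-p}$. ∎
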